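# PolyFDP: Minimax-Optimal Fair Federated Learning with Differential Privacy from Few Records per Client

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair federated learning (FL) seeks a model whose expected loss is balanced across clients. However, a client knows its own loss only through a few records, and private training processes those records one at a time. We determine the accuracy that remains possible. Consider $N$ clients with $n$ records each, convex Lipschitz losses in dimension $d$, and sample-level $\rho$-concentrated differential privacy without a trusted server. Whenever $N\ge(n/\min\{\rho,1\})^3$, the minimax excess risk for the average loss of the worse half of the clients is
$$
\Theta\left(\frac1n+\frac1{\sqrt{n\log N}}+\min\Big\{1,\frac{\sqrt d}{n\sqrt{\rho N}}\Big\}\right).
$$
The first two terms are dimension-free and beat the $n^{-1/2}$ error of the usual empirical objective. The last term is the cost of privacy without fairness, so the two costs simply add. The rate is attained by PolyFDP, which turns client-level fairness into a learned rule for keeping or dropping each per-sample gradient and applies to a broad class of criteria. For separable criteria, we also show that the error vanishes as $N\to\infty$ exactly when the criterion is a polynomial of degree at most $n$.

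## 1 Introduction

Federated learning [2] trains one model on data that stay with many clients. In cross-device applications the clients are numerous, their distributions differ, and each holds only a small dataset.

A model with low average loss may still serve many clients badly. *Balanced performance fairness* therefore replaces the average with a nonlinear criterion of the client losses, such as a power [3], an exponential tilt [4], a tail average [5], or the mean plus a variance penalty [1]. The losses that matter are expected losses, and no client observes them.

The records must also be protected. The standard tool is differential privacy (DP), enforced by clipping per-sample gradients and adding noise [6]. Its optimal cost for the average loss is known [7,8]. Ling et al. [1] combine the two requirements in FedFDP and ask how fairness, privacy and utility can be balanced. To make their variance penalty compatible with per-sample clipping, they substitute the loss of one record for the loss of its client.

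This substitution exposes two challenges. The first is statistical. One record cannot separate a disadvantaged client from an unlucky sample. Even the mean of all $n$ local records can leave an error of order $n^{-1/2}$, which further clients do not remove. The second challenge concerns privacy. Correcting this error calls for large weights of both signs, and such weights multiply the noise in all $d$ coordinates.

We resolve both challenges and prove that the resulting rate is optimal. The contributions are the following.

1. We propose **PolyFair**, which weights each client's gradient by an unbiased estimate of a polynomial in its expected loss. For $N\ge n^2$, its excess risk is $O(1/n+1/\sqrt{n\log N})$ in every dimension. This rate was known for estimating a one-dimensional population of coin biases [10,11]. Here it is attained for learning a model.
2. We propose **PolyFDP**, which produces essentially the same update direction from bounded per-sample weights. The large weights enter only a low-dimensional calibration step. The privacy cost is then that of learning without fairness.
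3. We prove **matching lower bounds** for all interactive protocols.
4. We bound the error that persists with unlimited clients **for every separable criterion**. The bounds identify exactly when this error is zero. They also show that learning a fair model can be almost quadratically more accurate than measuring the fairness of a given one.

Section 2 formulates the problem, and Sections 3 and 4 present the algorithms. Section 5 states the rates, and Section 6 proves privacy. Section 7 compares the result with existing objectives. Sections 8 and 9 discuss limitations and conclude. The remaining proofs are in Appendix A, and related work is in Appendix B.

## 2 Problem Formulation

We pursue three goals.

- **Goal 1 (Fairness):** optimize a criterion of the clients' expected losses.
- **Goal 2 (Privacy):** protect every record from the server and the other clients.
- **Goal 3 (Utility):** attain the smallest possible excess risk.

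### 2.1 Fairness in FL

Let $\mathcal W$ be the Euclidean unit ball of $\mathbb R^d$. For every record $\xi$, the loss $f(\cdot,\xi):\mathcal W\to[0,1]$ is convex, with a chosen subgradient satisfying $\|\nabla f(w,\xi)\|\le1$.

A client is a distribution $P$ over records, with expected loss $F_P(w)=\mathbb E_{\xi\sim P}f(w,\xi)$. The $N$ participants are drawn independently from an unknown population $Q$ of clients. Each holds $n$ independent records. We place no restriction on heterogeneity, and we assume $n,N\ge2$ unless stated otherwise.

**Definition 1 (Fairness criterion).** Let $I\subseteq[0,1]$ be a nonempty closed interval. Let $\psi:\mathbb R\to\mathbb R$ be convex, nondecreasing and $K$-Lipschitz, where $K\ge1$. Define
$$
\mathcal H(w,\tau)=\tau+\mathbb E_{P\sim Q}\,\psi(F_P(w)-\tau),\qquad H(w)=\min_{\tau\in I}\mathcal H(w,\tau).
$$

This is a form of the optimized certainty equivalent [12]. The function $\mathcal H$ is jointly convex. Only the values of $\psi$ on $[0,1]-I$ matter, so we specify it there and extend it affinely. The definition covers the following criteria.

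- **Mean–variance.** Take $I=[0,1]$ and $\psi(u)=u+\lambda u^2/2$ with $0<\lambda\le1$. Then $H=\mathbb EF_P+\frac\lambda2\operatorname{Var}F_P$, the population form of the objective in [1].
- **Worse half.** Take $I=[0,1]$ and $\psi(u)=2\max\{u,0\}$. Then $H$ is the average loss of the worse half of the clients, that is, the conditional value at risk (CVaR) at level $1/2$.
- **Separable criteria.** Take $I=\{0\}$, so that $H=\mathbb E\psi(F_P)$. Examples are q-FFL [3], with $\psi(x)=x^{1+p}/(1+p)$, and the exponential tilt $\psi(x)=e^x$ underlying [4].

### 2.2 DP Guarantee in FL

A protocol is a finite sequence of public messages. Earlier messages determine who speaks next. A speaker uses the earlier messages, its own randomness and, if it is a client, its own records. The last message is a model $\hat w\in\mathcal W$.

**Definition 2 (Sample-level privacy [13]).** A protocol is $\rho$-private if its transcript $\Pi$ satisfies $\rho$-zero-concentrated DP (zCDP). That is, for inputs $X,X'$ that differ in one record,
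$$
D_\alpha(\Pi(X)\,\|\,\Pi(X'))\le\alpha\rho\qquad\text{for all }\alpha>1,
$$
where $D_\alpha$ is the Rényi divergence.

This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [13]. As in [1], there is no secure aggregation. We write $\rho=\infty$ when privacy is not required.

The *excess risk* of a protocol is $\mathbb EH(\hat w)-\min_wH(w)$. The *minimax risk* $\mathcal R(N,n,d,\rho)$ is the infimum, over $\rho$-private protocols, of the worst excess risk over $f$ and $Q$. Our lower bounds hold even when the protocol knows $f$.

## 3 PolyFair: Fairness from Few Records

The gradient of $\mathcal H$ gives client $P$ the weight $\psi'(F_P(w)-\tau)$. In general this weight has no unbiased estimator, but every polynomial in $F_P(w)$ of low enough degree has one. Uniform approximation of $\psi'$ is impossible when $\psi'$ jumps, so we ask for less.

**Definition 3 (Polynomial weights).** Polynomials $(q_\tau)_{\tau\in I}$ of degree at most $m$ are *weights with gap $\gamma$* if $0\le q_\tau\le K$ on $[0,1]$ and
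$$
\psi(y-\tau')\ge\psi(x-\tau)+q_\tau(x)\big[(y-\tau')-(x-\tau)\big]-\gamma \tag{1}
$$
for all $x,y\in[0,1]$ and $\tau,\tau'\in I$.

For $z=(w,\tau)$, with $P\sim Q$ and $\xi\sim P$, define the update direction
$$
v(z)=\Big(\mathbb E\big[q_\tau(F_P(w))\nabla f(w,\xi)\big],\ 1-\mathbb E\,q_\tau(F_P(w))\Big).
$$
Put $x=F_P(w)$ and $y=F_P(w')$ in (1). Convexity gives $y-x\ge\langle\mathbb E_{\xi\sim P}\nabla f(w,\xi),w'-w\rangle$. Since $q_\tau\ge0$, averaging over $P$ yields
$$
\mathcal H(z)-\mathcal H(z')\le\langle v(z),z-z'\rangle+\gamma\qquad\text{for all }z,z'\in\mathcal W\times I. \tag{2}
$$

The next two lemmas describe the choice of degree. A larger degree reduces the gap and enlarges the estimator.

**Lemma 1.** For every criterion and every $m\ge0$, there are weights of degree at most $m$ with gap $\pi K/(2m+4)$.

**Lemma 2.** Let $q$ have degree at most $m\le\nu$, with $\nu\ge1$ and $|q|\le K$ on $[0,1]$. There is a function $\hat q:\{0,1\}^\nu\to\mathbb R$ such that $\mathbb E\hat q(Y)=q(x)$ whenever the bits $Y_j$ are independent with mean $x$, and
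$$
|\hat q|\le B(m,\nu):=\sqrt2\,K\exp(21m^2/\nu).
$$

A client obtains such bits by setting $Y_j=1$ with probability $f(w,\xi_j)$. Given $P$, they are independent with mean $F_P(w)$.

> **Algorithm 1: PolyFair**
>
> **Input:** weights $(q_\tau)$ of degree at most $n-1$, step size $\eta$.
>
> **SERVER**
> 1. Set $z_1=(0,\tau_1)$ for any $\tau_1\in I$.
> 2. For $t=1,\dots,N$, obtain $G_t=\mathrm{LOCAL}(z_t)$ from client $t$ and set $z_{t+1}=\mathrm{Proj}_{\mathcal W\times I}(z_t-\eta G_t)$.
> 3. Return $\frac1N\sum_{t=1}^Nw_t$.
>
> **LOCAL**$(w,\tau)$
>
> 4. Round the losses of the first $n-1$ records to bits $Y$, and set $\hat q=\hat q_\tau(Y)$.
> 5. Return $(\hat q\,\nabla f(w,\xi_n),\ 1-\hat q)$.

## 4 PolyFDP: Adding Differential Privacy to PolyFair

Adding Gaussian noise directly to the message of Algorithm 1 gives an error term of order $B\sqrt{d/(\rho N)}$. At the best degree, $B$ can be a power of $N$. PolyFDP removes this factor by separating the gradient upload from the loss upload.

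### 4.1 Per-Sample Weights for the Gradient

Write $q=q_\tau(F_P(w))$ and $g=\nabla f(w,\xi)$. Although its estimate is large, $q$ itself lies in $[0,K]$. Moreover,
$$
\mathbb E[qg]=\mathbb E\big[\mathbb E[q\mid g]\,g\big].
$$
Thus a bounded weight that depends on a *single record's gradient* can reproduce the client-level direction.

We need not learn this conditional expectation. Any bounded weight with the same correlation with $g$ will do, and it suffices to match the correlation on a random sketch. Let $S\in\mathbb R^{r\times d}$ have independent $\mathcal N(0,1/r)$ entries. For a gradient $g_j$ and a vector $\beta\in\mathbb R^r$, put
$$
s_j=\frac{Sg_j}{\max\{1,\|Sg_j\|\}},\qquad a_j=K\cdot\mathbf 1\{\langle\beta,s_j\rangle>0\}. \tag{3}
$$
A record is kept or dropped according to the side of a hyperplane on which its sketch falls. Its contribution $a_jg_j$ has norm at most $K$.

### 4.2 Calibrating the Weights with the Loss

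The server lets $\beta$ accumulate noisy estimates of the mismatch $\mathbb E[(q-a)s]$. Because $0\le q\le K$, rule (3) ensures
$$
(q-a)\langle\beta,s\rangle\le0. \tag{4}
$$
Hence the expected mismatch never points in the direction already accumulated, and its running average tends to zero. This is Blackwell's approachability argument [14]. The large estimate $\hat q$ multiplies only $r$-dimensional vectors, and $r$ does not depend on $d$.

### 4.3 Overall Algorithm

Let $n_1=\lfloor n/2\rfloor$, $n_2=\lceil n/2\rceil$ and $\sigma^2=6/\rho$.

> **Algorithm 2: PolyFDP**
>
> **Input:** weights $(q_\tau)$ of degree at most $m\le n_1$, bound $B=B(m,n_1)$, rounds $T$, clients per round $M$, sketch size $r$, step size $\eta$.
>
> **SERVER**
> 1. Set $z_1=(0,\tau_1)$ for any $\tau_1\in I$. For $t=1,\dots,T$, perform steps 2–4.
> 2. Draw a fresh sketch $S$ and set $\beta_1=0$.
> 3. For $l=1,\dots,M$, obtain $(\tilde q_l,\tilde s_l,\tilde c_l,\tilde g_l)=\mathrm{LOCAL}(z_t,S,\beta_l)$ from a new client. Set $\beta_{l+1}=\beta_l+\tilde q_l\tilde s_l-\tilde c_l$.
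> 4. Set $G_t=\frac1M\sum_l(\tilde g_l,1-\tilde q_l)$ and $z_{t+1}=\mathrm{Proj}_{\mathcal W\times I}(z_t-\eta G_t)$.
> 5. Return $\frac1T\sum_{t=1}^Tw_t$.
>
> **LOCAL**$((w,\tau),S,\beta)$
>
> 6. Round the losses of the first $n_1$ records to bits $Y$. Set $\tilde q=\hat q_\tau(Y)+\sigma B\,\mathcal N(0,1)$.
> 7. For each of the other $n_2$ records, compute $g_j=\nabla f(w,\xi_j)$, and compute $s_j,a_j$ by (3).
> 8. Set $\tilde s=\frac1{n_2}\big(\sum_js_j+\sigma\,\mathcal N(0,\mathbf I_r)\big)$.
> 9. Set $\tilde c=\frac1{n_2}\big(\sum_ja_js_j+\sigma K\,\mathcal N(0,\mathbf I_r)\big)$.
> 10. Set $\tilde g=\frac1{n_2}\big(\sum_ja_jg_j+\sigma K\,\mathcal N(0,\mathbf I_d)\big)$.
> 11. Return $(\tilde q,\tilde s,\tilde c,\tilde g)$.

All noise variables are independent. Each client participates at most once and uploads $d+2r+1$ numbers.

## 5 Finding the Optimal Excess Risk

Our main result is the following.

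**Theorem 1 (Minimax rate).** Suppose that $N\ge(n/\min\{\rho,1\})^3$, and put
$$
\Delta=\frac1n+\frac1{\sqrt{n\log N}}+\min\Big\{1,\frac{\sqrt d}{n\sqrt{\rho N}}\Big\}.
$$
For every criterion in Definition 1, PolyFDP with suitable parameters is $\rho$-private and has excess risk $O(K\Delta)$. For the worse-half criterion,
$$
\mathcal R(N,n,d,\rho)=\Theta(\Delta).
$$
All constants are absolute. For $\rho=\infty$, the same conclusions hold with PolyFair whenever $N\ge n^2$.

In this range, reaching a small excess risk $\alpha$ for the worse half imposes three separate requirements. Up to constants, they are necessary and sufficient:
$$
n\gtrsim\frac1\alpha,\qquad \log N\gtrsim\frac1{n\alpha^2},\qquad N\gtrsim\frac d{\rho n^2\alpha^2}.
$$
More clients can therefore reduce the required local sample size from $\alpha^{-2}$ to $\alpha^{-1}$, and no further. The exponential requirement on $N$ is never multiplied by the dimension.

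Theorem 1 follows from the next two results.

**Theorem 2 (Convergence).** Use weights of degree at most $m$ with gap $\gamma$, and the step sizes of Appendix A.2.

(a) If $m\le n-1$, the excess risk of PolyFair is at most $\gamma+4B(m,n-1)/\sqrt N$.

(b) If $m\le n_1$, $r\le n^2$ and $TM\le N$, the excess risk of PolyFDP is at most
$$
\gamma+\frac{3K}{\sqrt T}+\frac{6K}{\sqrt r}+\frac{24B(1+\sigma^2)}{\sqrt M}+\frac{3K\sigma\sqrt d}{n\sqrt{TM}}. \tag{5}
$$

**Theorem 3 (Lower bound).** For the worse-half criterion and all $n,N\ge2$, $d\ge1$ and $\rho\in(0,\infty]$,
$$
\mathcal R\ge\max\left\{\frac1{64n},\ \frac1{256\sqrt{n\lceil\log_2(2N)\rceil}},\ \frac18\min\Big\{1,\frac{\sqrt d}{n\sqrt{8\rho N}}\Big\}\right\}.
$$

### 5.1 The Error Floor of a Criterion

Fix $d\ge1$ and $\rho\in(0,\infty]$. The *floor* $\mathcal F_n=\lim_{N\to\infty}\mathcal R(N,n,d,\rho)$ is the error that no number of clients can remove.

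Let $E_k(\psi)$ denote the error of best uniform approximation of $\psi$ on $[0,1]$ by polynomials of degree at most $k$. For a polynomial $q$, write
$$
\Gamma_q(x,y)=\psi(x)+q(x)(y-x)-\psi(y).
$$

**Theorem 4 (Floor).** For every separable criterion,
$$
\sup_{0<h<1/2}\ \inf_{\deg q<n}\ \max_{\substack{x\in[h,1-h]\\ y=x\pm h}}\Gamma_q(x,y)\ \le\ \mathcal F_n\ \le\ \inf_{\substack{\deg q<n\\ q\ge0\text{ on }[0,1]}}\ \max_{x,y\in[0,1]}\Gamma_q(x,y). \tag{6}
$$
Also $\mathcal F_n\le2E_n(\psi)$. These bounds have the following consequences.

1. $\mathcal F_n=0$ if and only if $\psi$ is a polynomial of degree at most $n$ on $[0,1]$.
2. If $0<\mu\le\psi''\le L$ on $[0,1]$, then $E_{n-1}(\psi')^2/(8L)\le\mathcal F_n\le2E_{n-1}(\psi')^2/\mu$.
3. For q-FFL with fixed $0<p<1$, we have $\mathcal F_n=\Theta(n^{-2-2p})$.

**Table 1.** Floors of common criteria, for every fixed dimension and privacy level.

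| Criterion | Floor with $n$ records per client |
|---|---|
| Mean–variance, $0<\lambda\le1$ | at least $\lambda/32$ for $n=1$; zero for $n\ge2$ |
| Worse half | $\Theta(1/n)$ |
| q-FFL, $0<p<1$ | $\Theta(n^{-2-2p})$ |
| q-FFL, integer $p$ | zero exactly when $n\ge p+1$ |
| Exponential tilt $e^x$ | $\Theta((4^nn!)^{-2})$ |

By comparison, the floor for *estimating* $H(w)$ at a given model is $E_n(\psi)$, by the classical duality between approximation and moment matching [17,18]. For the exponential tilt this has order $(4^n(n+1)!)^{-1}$, so the learning floor is nearly its square. In particular, lower bounds for estimation do not automatically transfer to learning.

## 6 Privacy Analysis

We use standard properties of zCDP [13]. Gaussian noise of standard deviation $\varsigma$ on a statistic of $\ell_2$-sensitivity $C$ gives $C^2/(2\varsigma^2)$-zCDP. Parameters add under composition. They are preserved by post-processing and by mixing over data-independent randomness.

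**Theorem 5 (Privacy of PolyFDP).** Algorithm 2 is $\rho$-private.

*Proof.* Fix a client, the preceding transcript, and the uniform variables that the client uses for rounding.

Replacing one of its first $n_1$ records affects only $\tilde q$. The sensitivity is at most $2B$, so the cost is at most $2/\sigma^2$.

Replacing any other record affects only the three sums in lines 8–10. Their sensitivities are at most $2$, $2K$ and $2K$. The total cost is at most $6/\sigma^2=\rho$.

The client never speaks again, so the rest of the transcript is post-processing with respect to its records. ∎

## 7 Comparison with Existing Objectives

We compare with two existing approaches through exact examples. Both use $t=(1+w^{(1)})/2\in[0,1]$, where $w^{(1)}$ is the first coordinate of $w$.

**The per-sample objective.** Let $\xi\in\{0,1\}^2$ and $f(w,\xi)=t\xi^{(1)}+(1-t)\xi^{(2)}$. In one population, each client has a fixed, uniformly drawn bit $\xi^{(2)}$, while $\xi^{(1)}$ is a fresh fair coin for each record. In the other population, the two roles are exchanged. The mean–variance objectives are
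$$
\tfrac12+\tfrac\lambda8(1-t)^2\qquad\text{and}\qquad\tfrac12+\tfrac\lambda8t^2.
$$
The two excess risks average to at least $\lambda/32$ at every model. Yet a single record has the same law in both populations. This proves the $n=1$ entry of Table 1. It also shows that the expected per-sample objective of [1] cannot distinguish the two populations.

At $w=0$, the records $(1,0)$ and $(0,1)$ have equal losses and opposite gradients. The other two records have zero gradient. Every per-sample rule that weights records only by loss and gradient norm therefore has zero mean update at this suboptimal point. This is why (3) uses the gradient's direction.

**The empirical objective.** Let all clients be identical, let $\xi=\pm1$ be a fair sign, and put
$$
f(w,\xi)=\frac12+\frac{(1-t)\xi}2+\frac t{4\sqrt n}.
$$
The true worse-half criterion is $\frac12+t/(4\sqrt n)$. Now replace each expected loss by the mean over $n$ records. With infinitely many clients, the criterion becomes
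$$
\frac12+\frac{1-t}2\,\mathbb E|\bar\xi|+\frac t{4\sqrt n},
$$
where $\bar\xi$ is the mean of $n$ fair signs. Khintchine's inequality gives $\mathbb E|\bar\xi|\ge1/\sqrt{3n}$, so the minimizer is $t=1$. Its true excess risk is $1/(4\sqrt n)$, whereas the optimal floor is $\Theta(1/n)$.

## 8 Limitations and Future Work

First, the private upper bound is shown to be optimal only for $N\ge(n/\min\{\rho,1\})^3$. The lower bounds hold for all $N$. We have not optimized the constants or the dependence on $K$, and we report no experiments.

Second, the guarantees concern a population of clients with equal sample sizes and convex losses. The criterion must be nondecreasing in each client's loss, which restricts the unmodified mean–variance objective to $\lambda\le1$.

Third, we do not know whether the two sides of (6), combined with the bound $2E_n(\psi)$, determine the order of the floor for every $\psi$. The algorithms also contact clients sequentially, and the least number of rounds remains open.

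## 9 Conclusion

We determined the minimax cost of client-level fairness when clients are numerous and hold few private records. Polynomial approximation governs the statistical cost, which does not depend on the dimension. Privacy adds only its usual cost, because a calibrated per-sample rule reproduces the client-level update. The choice of criterion matters greatly: two records per client remove the floor for the variance, while no fixed number does so for the worse-half average.

## Appendix A: Proofs

We use two classical inequalities of Bernstein [15]. If a polynomial $p$ has degree at most $m$ and $|p|\le1$ on $[-1,1]$, then
$$
|p'(t)|\le\frac m{\sqrt{1-t^2}}\quad(|t|<1),\qquad |p(\cos(a+ib))|\le e^{m|b|}\quad(a,b\in\mathbb R). \tag{7}
$$
For a random vector $X$, we write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### A.1 Key Lemmas

**Proof of Lemma 1.** Let $\Theta$ have the Fejér–Korovkin density on the circle, which is proportional to
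$$
\Big|\sum_{j=0}^m\sin\frac{(j+1)\pi}{m+2}\,e^{ij\theta}\Big|^2.
$$
This density is an even trigonometric polynomial of degree $m$, and $\mathbb E\cos\Theta=\cos\frac\pi{m+2}$.

For $x=(1+\cos\theta)/2$, put $x'=(1+\cos(\theta+\Theta))/2$. Define $q_\tau(x)=\mathbb E\psi'(x'-\tau)$, where $\psi'$ is the right derivative. As a function of $\theta$, this is the convolution of an even function with the density. It is therefore a polynomial in $x$ of degree at most $m$. Its values on $[0,1]$ lie in $[0,K]$.

All slopes of $\psi$ lie in $[0,K]$. Hence, for every real $u$,
$$
\begin{aligned}
\psi(u)&\ge\psi(x'-\tau)+\psi'(x'-\tau)(u-x'+\tau)\\
&\ge\psi(x-\tau)+\psi'(x'-\tau)(u-x+\tau)-K|x-x'|.
\end{aligned}
$$
Taking expectations proves (1), because
$$
\mathbb E|x-x'|\le\mathbb E|\sin(\Theta/2)|\le\sqrt{\frac{1-\mathbb E\cos\Theta}2}=\sin\frac\pi{2m+4}\le\frac\pi{2m+4}.\qquad∎
$$

**Proof of Lemma 2.** Let $\hat q$ be the unique symmetric multi-affine function on $\mathbb R^\nu$ with $\hat q(x,\dots,x)=q(x)$. Independence of the bits gives unbiasedness.

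Fix $Y\in\{0,1\}^\nu$, and now let $x$ be the average of its entries. If $x\in\{0,1\}$, then $\hat q(Y)=q(x)$ and the bound holds. Otherwise put $s=\sqrt{x(1-x)}$ and $u_j=(Y_j-x)/s$. Then $\sum_ju_j=0$ and $\sum_ju_j^2=\nu$.

Write $q(x+s\zeta)=\sum_{l=0}^mc_l\zeta^l$. By uniqueness of $\hat q$,
$$
\hat q(Y)=\sum_{l=0}^mc_l\binom\nu l^{-1}e_l(u), \tag{8}
$$
where $e_l$ is the elementary symmetric polynomial of degree $l$. The term $l=0$ has modulus at most $K$. We bound the factors of the other terms separately.

**Step 1.** For complex $\zeta$, the AM–GM inequality gives
$$
\prod_j|1+\zeta u_j|^2\le(1+|\zeta|^2)^\nu\le e^{\nu|\zeta|^2}.
$$
Cauchy's estimate at radius $\sqrt{l/\nu}$ yields $|e_l(u)|\le(e\nu/l)^{l/2}$.

**Step 2.** Put $t=2x-1$, so that $1-t^2=4s^2$. Write $t+2s\zeta=\cos(a+ib)$. Direct expansion gives
$$
4s^2|\zeta|^2=|\cos(a+ib)-t|^2=(\cos a-t\cosh b)^2+(1-t^2)\sinh^2b.
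$$
Thus $|b|\le|\zeta|$, and (7) implies $|q(x+s\zeta)|\le Ke^{m|\zeta|}$. Cauchy's estimate at radius $l/m$ yields $|c_l|\le K(em/l)^l$.

**Step 3.** Let $A=e^3m^2/\nu$. Since $\binom\nu l\ge(\nu/l)^l$, the $l$-th term of (8) has modulus at most $K(A/l)^{l/2}\le K\sqrt{A^l/l!}$. By Cauchy–Schwarz,
$$
|\hat q(Y)|\le K\Big(\sum_{l\ge0}2^{-l}\Big)^{1/2}\Big(\sum_{l\ge0}\frac{(2A)^l}{l!}\Big)^{1/2}=\sqrt2\,Ke^A.
$$
Finally, $e^3<21$. ∎

### A.2 Proof of Theorem 2

Let $z^*=(w^*,\tau^*)$ minimize $\mathcal H$. Then $\|z_1-z^*\|^2\le2$. Suppose that $\|G_t\|_{L^2}\le W$ in each of $T$ steps, and take $\eta=\sqrt{2/T}/W$. Expanding $\|z_t-\eta G_t-z^*\|^2$ and using that projection does not increase distances gives
$$
\frac1T\sum_t\mathbb E\langle G_t,z_t-z^*\rangle\le\frac1{\eta T}+\frac{\eta W^2}2=W\sqrt{2/T}.
$$
By (2) and joint convexity, the excess risk of the average iterate is at most
$$
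\gamma+W\sqrt{2/T}+\max_t\mathbb E\langle v(z_t)-G_t,z_t-z^*\rangle. \tag{9}
$$

**Part (a).** Given the past and the client's distribution, $\hat q$ is independent of the last record. Thus $G_t$ is unbiased for $v(z_t)$. We also have $\|G_t\|\le\sqrt5\,B(m,n-1)$. Apply (9) with $T=N$.

**Part (b).** Fix a round and condition on all earlier rounds. Then $u=w_t-w^*$ is fixed, with $\|u\|\le2$.

Draw an auxiliary client $P$ and record $\xi\sim P$, independently of the algorithm. Let $\mathbb E'$ denote expectation over this draw alone. Put $q=q_{\tau_t}(F_P(w_t))$ and $g=\nabla f(w_t,\xi)$. Define $s$ and $a_l$ from $g$ by (3), using $S$ and $\beta_l$.

**Step 1: calibration.** Let $U_l=\tilde q_l\tilde s_l-\tilde c_l$. The two halves of a client's dataset are independent given its distribution. Therefore
$$
\mu_l:=\mathbb E[U_l\mid S,\text{earlier messages}]=\mathbb E'[(q-a_l)s].
$$
Since $r\le4n_2^2$ and $B\ge K$,
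$$
\|U_l\|_{L^2}\le\big(B\sqrt{1+\sigma^2}+K\big)\sqrt{1+4\sigma^2}\le V:=4B(1+\sigma^2).
$$
Inequality (4) gives $\langle\beta_l,\mu_l\rangle\le0$. Hence $\mathbb E\|\beta_{l+1}\|^2\le\mathbb E\|\beta_l\|^2+V^2$, and so $\|\beta_{M+1}\|_{L^2}\le V\sqrt M$.

The martingale $\sum_l(U_l-\mu_l)$ also has $L^2$ norm at most $V\sqrt M$. Since $\sum_lU_l=\beta_{M+1}$, the average $\bar\mu=\frac1M\sum_l\mu_l$ satisfies
$$
\|\bar\mu\|_{L^2}\le2V/\sqrt M. \tag{10}
$$

**Step 2: the sketch.** The matrix $S$ is independent of $g$ and $u$. For fixed $g$, the variable $\langle Sg,Su\rangle$ has mean $\langle g,u\rangle$ and variance
$$
\big(\|g\|^2\|u\|^2+\langle g,u\rangle^2\big)/r\le8/r.
$$
The clipping error satisfies
$$
\|Sg-s\|=\max\{\|Sg\|-1,0\}\le\big|\|Sg\|^2-\|g\|^2\big|,
$$
and the right side has $L^2$ norm at most $\sqrt{2/r}$. Together with $\|Su\|_{L^2}\le2$, these bounds give
$$
\mathbb E\big|\langle g,u\rangle-\langle s,Su\rangle\big|\le2\sqrt{8/r}\le6/\sqrt r. \tag{11}
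$$

**Step 3: bias.** The last coordinate of $G_t$ is unbiased. The conditional mean of $\tilde g_l$ is $\mathbb E'[a_lg]$. The weights $a_l$ depend on $S$, but $|q-a_l|\le K$ always holds. By (10) and (11),
$$
\begin{aligned}
\mathbb E\langle v(z_t)-G_t,z_t-z^*\rangle
&=\mathbb E\,\frac1M\sum_l\mathbb E'\big[(q-a_l)\langle g,u\rangle\big]\\
&\le\mathbb E\langle\bar\mu,Su\rangle+K\,\mathbb E\big|\langle g,u\rangle-\langle s,Su\rangle\big|\\
&\le\frac{4V}{\sqrt M}+\frac{6K}{\sqrt r}.
\end{aligned}
$$

**Step 4: second moment.** The noiseless part of $\frac1M\sum_l\tilde g_l$ has norm at most $K$. Its noise has $L^2$ norm $K\sigma\sqrt{d/M}/n_2$. The $\tilde q_l$ are independent, with mean in $[0,K]$ and variance at most $V^2$. We may therefore take
$$
W=2K+\frac V{\sqrt M}+\frac{2K\sigma\sqrt d}{n\sqrt M}.
$$
Substituting this and Step 3 into (9) gives (5). ∎

### A.3 Proof of Theorem 3

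With convex losses, a learner can hedge between models that are good for different populations. The following construction makes the two objectives mirror images, which limits the benefit of hedging.

**Lemma 3.** Let $\phi$ be convex and continuous on $[0,1]$. Fix $0<h<1/2$, a nonempty closed interval $J\subseteq[h,1-h]$ and an integer $D\ge0$. Put
$$
\ell=\inf_{\deg q\le D}\ \max_{x\in J,\ b=\pm1}\big[\phi(x)+bh\,q(x)-\phi(x+bh)\big].
$$
There are populations $Q_+,Q_-$ whose excess risks for the criterion $\mathbb E\phi(F_P(w))$ sum to at least $2\ell$ at every $w$. If $D=n-1$, a client's $n$ records have the same law under both populations.

*Proof.* Write the maximum as a maximum over probability laws of $(x,b)$, and exchange it with the infimum by Sion's minimax theorem. The infimum over $q$ is finite only if $\mathbb E[bx^j]=0$ for $0\le j\le D$. In particular, $b$ must be uniform. The conditional laws $\nu_+,\nu_-$ of $x$ under a maximizing law thus have equal moments through degree $D$, and
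$$
\ell=\frac12\sum_{b=\pm1}\int\big[\phi(x)-\phi(x+bh)\big]\,d\nu_b(x).
$$

For $\omega=\pm1$, generate a client of $Q_\omega$ by drawing a uniform sign $b$ and then $x\sim\nu_{\omega b}$. Each of its records is a loss function, generated as follows.

- With probability $2h$, it is $w\mapsto(1+bw^{(1)})/2$.
- Otherwise it is a constant in $\{0,1\}$, equal to $1$ with probability $\theta=(x-h)/(1-2h)$.

Then $F_P(w)=x+bhw^{(1)}$. The criterion under $Q_\omega$ equals $A(\omega w^{(1)})$, where
$$
A(t)=\frac12\sum_{b=\pm1}\int\phi(x+bht)\,d\nu_b(x).
$$
Since $A$ is convex, the two excess risks sum to at least
$$
A(w^{(1)})+A(-w^{(1)})-2A(1)\ge2\big(A(0)-A(1)\big)=2\ell.
$$

Now let $D=n-1$. The probability of a sequence of $n$ constant records depends only on $(\nu_++\nu_-)/2$. Any other possible sequence determines $b$. Its probability is the integral against $\nu_{\omega b}$ of a polynomial in $x$ of degree at most $n-1$. In both cases the probability does not depend on $\omega$. ∎

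Let $\mathrm{TV}$ be the total variation distance between the laws of the full data under the two populations. Excess risks are nonnegative. Integrating over the common part of the two laws therefore shows that every learner has worst-case excess risk at least
$$
\ell\,(1-\mathrm{TV}). \tag{12}
$$

**Reduction to the worse half.** Take $\phi(x)=\max\{x-\frac12,0\}$. Mix each $Q_\omega$ in equal proportions with clients whose loss is identically $1/2$. This does not increase $\mathrm{TV}$. For every $w$, the value $1/2$ is now a median of the client losses, so it is an optimal $\tau$. Hence $H(w)=\frac12+\mathbb E_{Q_\omega}\phi(F_P(w))$, and (12) applies to the worse-half criterion.

Let $D\ge1$ and $0<R\le1/4$. Take $J=[\frac12-R,\frac12+R]$ and $h=R/(4D)$. We claim that
$$
\ell\ge\frac h4=\frac R{16D}. \tag{13}
$$
Otherwise, some polynomial $q$ of degree at most $D$ satisfies
$$
\frac{\phi(x)-\phi(x-h)}h-\frac14\le q(x)\le\frac{\phi(x+h)-\phi(x)}h+\frac14\qquad(x\in J).
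$$
Then $|q-\frac12|\le\frac34$ on $J$, while $q(\frac12-h)\le\frac14$ and $q(\frac12+h)\ge\frac34$. Between these two points, (7) gives
$$
|q'|\le\frac{3D}{4\sqrt{R^2-h^2}}<\frac DR.
$$
So $q$ rises by less than $2hD/R=1/2$ between them, which is a contradiction.

**The first term.** Take $D=n-1$ and $R=1/4$. Then $\mathrm{TV}=0$, and (12) and (13) give $\mathcal R\ge1/(64n)$.

**The second term.** Take $D=\lceil\log_2(2N)\rceil$. If $D\ge n$, the first term already implies the claim. Otherwise put $R=\frac18\sqrt{D/n}$.

The data of a client of $Q_\omega$ can be simulated from $b$ and $n$ independent signs with mean $t=2\theta-1=(2x-1)/(1-2h)$. Since $h\le1/32$, we have $|t|\le\frac4{15}\sqrt{D/n}$, and hence $ent^2\le D/4$.

Given $t$, the signs $y_1,\dots,y_n$ have density $\prod_j(1+ty_j)$ with respect to the uniform law. The moments of $t$ under $\nu_+$ and $\nu_-$ agree through degree $D$. By Parseval's identity and $\binom nj\le(en/j)^j$, the squared $L^2$ distance between the two mixture densities is
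$$
\sum_{j=D+1}^n\binom nj\big(\mathbb E_{\nu_+}t^j-\mathbb E_{\nu_-}t^j\big)^2\le4\sum_{j>D}4^{-j}=\frac43\,4^{-D}.
$$
The total variation distance for one client is thus at most $2^{-D}$. For all $N$ clients, $\mathrm{TV}\le N2^{-D}\le1/2$. Now (12) and (13) give $\mathcal R\ge1/(256\sqrt{nD})$.

**The third term.** This is the known rate for the average loss [7]. We give a fingerprinting proof, in the style of [19], that covers every protocol of Section 2.2. Assume $\rho<\infty$, and put
$$
\kappa=\min\Big\{1,\frac{\sqrt d}{n\sqrt{8\rho N}}\Big\}.
$$
Draw $u$ uniformly from $(-1,1)^d$. Let all clients have the same distribution, under which $\xi\in\{\pm1\}^d$ has independent coordinates and mean $\kappa u$. Use the loss $f(w,\xi)=\frac12-\langle\xi,w\rangle/(2\sqrt d)$. The excess risk of $\hat w$ is
$$
\frac\kappa{2\sqrt d}\big(\|u\|-\langle u,\hat w\rangle\big),\qquad\text{and}\qquad\mathbb E\|u\|\ge\frac{\mathbb E\|u\|_1}{\sqrt d}=\frac{\sqrt d}2. \tag{14}
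$$

For a coordinate $c$, let $\varphi_c(u)=\mathbb E[\hat w^{(c)}\mid u]$. Integrating by parts and then differentiating the likelihood of the records gives
$$
\mathbb E[u_c\varphi_c]=\mathbb E\Big[\frac{1-u_c^2}2\,\partial_c\varphi_c\Big]=\frac\kappa2\,\mathbb E\Big[\frac{1-u_c^2}{1-\kappa^2u_c^2}\,\hat w^{(c)}\sum_{i,j}\big(\xi_{ij}^{(c)}-\kappa u_c\big)\Big].
$$
The fraction lies in $[0,1]$, and $\hat w$ is part of $\Pi$. With $Z_i=\sum_j\mathbb E[\xi_{ij}-\kappa u\mid\Pi,u]$, it follows that
$$
\mathbb E\langle u,\hat w\rangle\le\frac\kappa2\Big\|\sum_iZ_i\Big\|_{L^2}.
$$

The likelihood of a transcript factors across clients. Their datasets therefore remain independent given $(\Pi,u)$. For $i\ne i'$, this gives
$$
\mathbb E\langle Z_i,Z_{i'}\rangle=\sum_{j,j'}\mathbb E\langle\xi_{ij}-\kappa u,\ \xi_{i'j'}-\kappa u\rangle=0.
$$

Given $u$, each record is sub-Gaussian with variance proxy $1$. The Donsker–Varadhan inequality then bounds the squared shift of its posterior mean by twice the KL divergence from posterior to prior. Averaging, and writing $\mathsf I$ for mutual information,
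$$
\mathbb E\big\|\mathbb E[\xi_{ij}-\kappa u\mid\Pi,u]\big\|^2\le2\,\mathsf I(\xi_{ij};\Pi\mid u)\le2\,\mathsf I(\xi_{ij};\Pi\mid u,\text{other records})\le2\rho.
$$
The second inequality uses independence of the records given $u$. The last uses that zCDP bounds the KL divergence between neighboring inputs by $\rho$.

Thus $\|Z_i\|_{L^2}\le n\sqrt{2\rho}$, and
$$
\mathbb E\langle u,\hat w\rangle\le\frac\kappa2\,n\sqrt{2\rho N}\le\frac{\sqrt d}4.
$$
By (14), the expected excess risk is at least $\kappa/8$. ∎

### A.4 Proof of Theorem 1

The lower bound is Theorem 3, and privacy is Theorem 5. For the upper bound, use the weights of Lemma 1 with
$$
m=\min\Big\{n_1,\Big\lfloor\tfrac1{12}\sqrt{n_1\log N}\Big\rfloor\Big\},\qquad T=r=(m+1)^2,\qquad M=\lfloor N/T\rfloor.
$$
Then $T=r\le n^2\le N$ and $TM\ge N/2$. The first three terms of (5) are $O(K/(m+1))$, and
$$
\frac1{m+1}=O\Big(\frac1n+\frac1{\sqrt{n\log N}}\Big).
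$$

For the fourth term, put $k=m^2/n_1\le(\log N)/144$ and $\bar\rho=\min\{\rho,1\}$. We have $T\le2n(k+1)\le2ne^k$ and $1+\sigma^2\le7/\bar\rho$. Since $n/\bar\rho\le N^{1/3}$,
$$
(m+1)\frac{B(1+\sigma^2)}{\sqrt M}\le\frac{28Kne^{22k}}{\bar\rho\sqrt N}\le28K\,N^{1/3+22/144-1/2}\le28K.
$$
So the fourth term is also $O(K/(m+1))$. The fifth term is $O(K\sqrt d/(n\sqrt{\rho N}))$. The excess risk never exceeds $K$, which accounts for the minimum in $\Delta$.

For $\rho=\infty$ and $N\ge n^2$, replace $n_1$ by $n-1$ in the definitions of $m$, $k$ and $B$. Then
$$
(m+1)\frac B{\sqrt N}\le2K\sqrt{\frac nN}\,e^{22k}\le2K,
$$
and Theorem 2(a) applies. ∎

### A.5 Proof of Theorem 4

The lower bound in (6) follows from Lemma 3 and (12), with $\phi=\psi$, $J=[h,1-h]$ and $D=n-1$.

For the upper bound, fix a nonnegative $q$ and enlarge $K$ so that $q\le K$ on $[0,1]$. Run PolyFair and privatize its bounded messages by the Gaussian mechanism. The noise has mean zero and a variance that does not depend on $N$. By (9), the limiting excess risk is at most $\max\Gamma_q$.

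The same argument applies to mean–variance. The weights $q_\tau(x)=1+\lambda(x-\tau)$ have degree one and gap zero, so the floor vanishes for $n\ge2$.

To prove $\mathcal F_n\le2E_n(\psi)$, let $\pi_n$ be a best approximation to $\psi$ of degree at most $n$. Fix a finite net of $\mathcal W$ and divide the clients among its points. Lemma 2 and the Gaussian mechanism give consistent private estimates of $\mathbb E\pi_n(F_P(w))$ at every point. Return the point with the smallest estimate. Letting $N\to\infty$ and then refining the net gives the bound.

For the three consequences, we restate the lower bound in (6). For every $0<h<1/2$ and $\ell>\mathcal F_n$, some polynomial $q$ of degree less than $n$ satisfies
$$
\frac{\psi(x)-\psi(x-h)-\ell}h\le q(x)\le\frac{\psi(x+h)-\psi(x)+\ell}h\qquad(h\le x\le1-h). \tag{15}
$$

**Item 1.** If $\psi$ is a polynomial of degree at most $n$, then $E_n(\psi)=0$ and the floor vanishes. Conversely, suppose that $\mathcal F_n=0$. Apply (15) with $\ell=h^2$ and let $h\to0$. The polynomials are bounded on $[1/4,3/4]$, so a subsequence converges coefficientwise. Its limit lies between the one-sided derivatives of $\psi$ throughout $(0,1)$. Thus $\psi'$ agrees almost everywhere with a polynomial of degree less than $n$.

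**Item 2.** Write $E=E_{n-1}(\psi')$, and let $\Omega$ be the modulus of continuity of $\psi'$. Inequality (15) gives $|q-\psi'|\le\Omega(h)+\ell/h$ on $[h,1-h]$. The affine map from $[0,1]$ onto this interval moves each point by at most $h$. Composing $q$ with that map shows that $E\le2\Omega(h)+\ell/h$. Hence
$$
\mathcal F_n\ge h\big(E-2\Omega(h)\big). \tag{16}
$$
Here $\Omega(h)\le Lh$ and $E\le L/2$. If $E>0$, the choice $h=E/(4L)$ gives $\mathcal F_n\ge E^2/(8L)$. If $E=0$, that bound is trivial.

For the upper bound, add $E$ to a best approximation of $\psi'$. The resulting polynomial satisfies $0\le\psi'\le q\le\psi'+2E$, and so
$$
\Gamma_q(x,y)\le2E|y-x|-\frac\mu2(y-x)^2\le\frac{2E^2}\mu.
$$
The last row of Table 1 follows from the classical estimate $2/(4^nn!)\le E_{n-1}(e^x)\le2e/(4^nn!)$ [16].

**Item 3.** Bernstein's theorem gives $E_n(x^a)=\Theta(n^{-2a})$ for every fixed non-integer $a>0$ [16]. Hence $\mathcal F_n\le2E_n(\psi)=O(n^{-2-2p})$.

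The derivation of (16) uses only continuity of $\psi'$. For $\psi'(x)=x^p$, we have $\Omega(h)=h^p$ and $E=\Theta(n^{-2p})$. Taking $h=(E/4)^{1/p}$ gives $\mathcal F_n\ge hE/2$, which has order $n^{-2-2p}$. ∎

## Appendix B: Related Work

**Fairness and privacy.** Client-level criteria are developed in [3,4,5] and combined with DP in [1,5]. Optimal rates without a trusted server are known for the average loss [7,8]. Zhou and Bassily [9] treat the worst group with a trusted curator, and obtain a statistical error of order $n^{-1/2}$, up to logarithms, from $n$ records per group. Mansouri [26] studies private CVaR of individual record losses, which are observed directly. Xue and Yu [27] study demographic fairness in private federated classification. The difficulty addressed here is different: the criterion acts nonlinearly on client means that are only seen through a few records.

**Nested objectives.** Our problem is a case of conditional stochastic optimization with a fixed inner sample size. The guarantees of Hu et al. [20] have bias of order $n^{-1/2}$ for Lipschitz outer functions and $n^{-1}$ for smooth ones. He and Kasiviswanathan [21] reduce the bias by extrapolation under higher smoothness. Theorem 1 improves the nonsmooth rate for the criteria of Definition 1, and its lower bound covers all learners.

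**Techniques.** Polynomial approximation and moment matching are standard in functional estimation [17,18]. The closest statistical results are those of Tian et al. [10] and Vinayak et al. [11], who obtain the rates $1/n$ and $1/\sqrt{n\log N}$ for estimating a distribution of coin biases. Lemma 2 is a variant of a coefficient bound in [11]. Polynomial gradient approximations with unbiased product estimators appear in non-interactive local privacy [22,23].

Our calibration step draws on approachability [14], herding [24], survey calibration [25] and Johnson–Lindenstrauss sketches. To our knowledge, the new contributions are their use to convert client-level weights into bounded per-sample weights, the resulting minimax rate, and the learning floors of Theorem 4.
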